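# Bounded-Degree Sum-of-Squares Flows Are Learnable When Well Conditioned and Cryptographically Hard in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-of-squares (SOS) flow generates data by applying an increasing triangular map to a Gaussian vector, with conditioners that read the earlier latent variables. We ask when such a flow can be learned efficiently from its own samples, for polynomial conditioners, a fixed total degree and a known variable ordering. We show that (a) the map and its density can be learned in time polynomial in the dimension, the size of the coefficients, the inverse accuracy and a condition number, namely the $L^6$ norm of the inverse Jacobian; and (b) if pseudorandom functions exist in $\mathsf{NC}^1$, the condition number cannot be dropped. Volume-preserving *quadratic* flows with coefficients in $[-2,2]$ then cannot be learned in polynomial time, either in their coefficients or in total variation by any efficiently samplable model. The same conditioners are learned by linear regression when they read the observed variables instead.

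## 1. Introduction

Normalizing flows and autoregressive models estimate a density by fitting an invertible map from a simple source distribution to the data. Increasing triangular maps are a natural choice, because exactly one of them connects any two densities (Bogachev et al., 2005). Jaini et al. (2019) used this fact to unify many such models. They also introduced SOS flows, which they showed to be universal and described as easy to train.

Their work starts from the question of how to estimate the triangular map *efficiently*. Universality does not answer this question. Nor does the known hardness of learning neural networks, which locates the difficulty in the conditioner and not in the flow. We therefore take conditioners for which supervised learning is easy, namely polynomials of fixed degree, and ask: given samples from such a flow in $d$ dimensions, can we recover it in time polynomial in $d$?

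In §2 we formulate the problem. Its difficulty comes from the inputs of the conditioners. In an SOS flow, as in the inverse autoregressive flow of Kingma et al. (2016), these inputs are latent, and recovering them can require a polynomial of degree exponential in $d$. In §3 we review what is known.

In §4 we give a polynomial-time algorithm for every flow of fixed degree whose coefficients and condition number are polynomially bounded. It needs no initial guess and no genericity assumption. It fits one coordinate at a time, and after each coordinate it applies a correction that squares the error of the whole map.

In §5 we prove that without the bound on the condition number, the problem is cryptographically hard at degree two. The reason is that a quadratic flow can contain an arbitrary arithmetic formula while revealing only its inputs and its noisy output. Conditioning on latent variables and conditioning on observed variables are equally expressive when the conditioners are unrestricted, as Jaini et al. note. Our results show that the two choices differ computationally.

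Our contributions are the following:

- We give a worst-case polynomial-time algorithm for well-conditioned SOS flows of fixed degree (Theorem 1).
- Assuming pseudorandom functions in $\mathsf{NC}^1$, we rule out efficient coefficient recovery, density estimation and approximate likelihood maximization for quadratic flows (Theorem 2 and Corollary 1).
- We show, unconditionally, how to hide any arithmetic branching program in a quadratic flow (Theorem 3).

All proofs are in the appendix.

## 2. Learning a triangular map from samples

Let $\mathbf z\sim\mathcal N(0,I_d)$. A map $\mathbf T$ is *triangular* if $T_j$ depends only on $z_{\le j}=(z_1,\dots,z_j)$. An SOS flow is a triangular map of the form

$$T_j(\mathbf z)=c_j(z_{<j})+\int_0^{z_j}\sum_{i=1}^k\Big(\sum_{l=0}^r a_{j,i,l}(z_{<j})\,t^l\Big)^2dt. \tag{1}$$

Throughout, the conditioners $c_j$ and $a_{j,i,l}$ are polynomials, the number of squares $k$ is unrestricted, and the integrand is not identically zero. Equivalently, $\mathbf T$ is a triangular polynomial map and each $\partial_jT_j$ is a nonzero sum of squares. The *degree* of the flow is the total degree of $\mathbf T$. This class is closed under composition, so it includes stacks of blocks that share an ordering.

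A flow is *additive* if $T_j=z_j+c_j(z_{<j})$. Additive flows are bijections with Jacobian determinant one. We measure size and conditioning by

$$\|\mathbf T\|^2=\mathbb E|\mathbf T(\mathbf z)|^2,\qquad \kappa(\mathbf T)=\big(\mathbb E\,K(\mathbf z)^6\big)^{1/6},\qquad K(\mathbf z)=\max\{1,\|\mathbf T'(\mathbf z)^{-1}\|_{\rm op}\}.$$

Thus $\|\mathbf T\|$ is the Euclidean norm of the coefficients of $\mathbf T$ in the orthonormal Hermite basis $(h_\alpha)$.

A *learner* is a randomized algorithm that receives independent copies of $\mathbf x=\mathbf T(\mathbf z)$, whose density we call $q$. It may read as many bits of each sample as its running time allows. We write $\mathsf{TV}$ for total variation distance.

For comparison, suppose that the conditioners read the observed variables, as in masked autoregressive flows (Papamakarios et al., 2017). The following is then a standard leave-one-out calculation (cf. Forster & Warmuth, 2002).

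**Proposition 1.** *Let $x_j=z_j+c_j(x_{<j})$, where each $c_j$ has degree at most $D$ and a vector of monomial coefficients of norm at most $B$. Ridge regression on $N$ samples gives a density $\hat q$ with $\mathbb E\,\mathsf{TV}(q,\hat q)\le d\sqrt{3(d+1)^D/(N+1)}$.*

No condition number appears. For fixed $D$, the running time is polynomial in $d$, $N$, $\log B$ and the logarithm of the magnitude of the data. Two examples show what changes when the conditioners read $\mathbf z$.

**Example 1 (Quadratic chain).** Let $x_1=z_1$ and $x_j=z_j+\theta z_{j-1}^2$ with $\theta\neq0$. Then $z_d$ is a polynomial of degree $2^{d-1}$ in $\mathbf x$, so Proposition 1 is of no use. The entries of $\mathbf T'(\mathbf z)^{-1}$ at distance $i$ below the diagonal have $L^6$ norm $(2\cdot15^{1/6}|\theta|)^i$. Hence $\kappa=O(d)$ for $|\theta|\le0.3$, while $\kappa$ is exponential in $d$ for $|\theta|\ge1/3$.

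**Example 2 (Linear chain).** Let $x_1=z_1$ and $x_j=z_j-2z_{j-1}$. Here $\kappa\ge2^{d-1}$. However, $z_{<j}$ is linear in $x_{<j}$, so Proposition 1 applies, as it does to every additive flow of degree one. Poor conditioning alone does not make learning hard.

**Remark 1.** The obvious algorithm estimates $z_{<j}$ with the coordinates already fitted and then regresses $x_j$ on these estimates. Its error bound deteriorates at every coordinate, so this analysis requires exponentially many samples. Our algorithm is designed to stop that accumulation.

## 3. Connection to existing works

**Estimating triangular maps.** Irons et al. (2022) prove statistical rates for triangular flows, assuming that an empirical risk minimizer can be found. When the map from data to latent variables is parameterized directly, the negative log-likelihood is convex in that map (Marzouk et al., 2016). Baptista et al. (2020) exclude spurious local minima for suitable monotone parameterizations, and Shah et al. (2022) analyze gradient descent for overparameterized networks. These optimization results concern conditioners that read the data. Legat et al. (2023) exclude spurious local minima when a given univariate polynomial is fitted by two squares, a problem with no latent variables.

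**Polynomial generative models.** The closest work is by Chen et al. (2023), who ask when a polynomial image of a Gaussian can be learned efficiently. They give algorithms for randomly perturbed homogeneous maps with small latent dimension, which are either quadratic or of low rank and odd degree. Their lower bound is information-theoretic and concerns parameter recovery. Theorem 1 treats a different class, triangular maps with full latent dimension, and its guarantee holds for every well-conditioned member.

**Hard distributions.** Kearns et al. (1994) used pseudorandom functions to show that distributions generated by circuits are hard to learn. Hardness is also known for Gaussian mixtures (Bruna et al., 2021) and for ReLU generators (Chen et al., 2022b;c). None of these models is a polynomial map of bounded degree. To our knowledge, Theorem 2 is the first cryptographic lower bound for such maps of a Gaussian.

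**Ideas we borrow.** Estimating the innovations and then refitting is classical for linear moving-average models (Hannan & Rissanen, 1982). Our correction is a one-step estimator in the sense of Le Cam (1956). The matrix randomization in Theorem 3 is due to Ishai & Kushilevitz (2002), and our additive masks resemble those of Applebaum et al. (2006). Their encodings are cubic and use uniform randomness over finite fields. We need a quadratic one that uses Gaussian randomness and outputs a coordinate for every random input. Our passage from Boolean to Gaussian inputs follows Daniely & Vardi (2021) and Chen et al. (2022a).

**Table 1.** Learning flows with polynomial conditioners and polynomially bounded coefficients.

| Flow | Conditioner input | Degree | Condition number | Complexity |
|---|---|---|---|---|
| Additive | observed | any fixed | arbitrary | polynomial (Proposition 1) |
| Additive | latent | 1 | arbitrary | polynomial (Example 2) |
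| SOS | latent | any fixed | polynomial | polynomial (Theorem 1) |
| Additive | latent | 2 | at most $d^{O(d)}$ | hard under Assumption 1 (Theorem 2) |

## 4. Learning well-conditioned SOS flows

**Theorem 1.** *Fix $D$. There is an algorithm with the following guarantee. It is given $d,B,\kappa,\varepsilon$ and samples from an SOS flow $\mathbf T$ of degree at most $D$ with $\|\mathbf T\|\le B$ and $\kappa(\mathbf T)\le\kappa$. It runs in time $\mathrm{poly}(d,B,\kappa,1/\varepsilon)$. With probability at least $1-\varepsilon$, it returns an SOS flow $\hat{\mathbf T}$ of degree at most $D$, with density $\hat q$, such that*

$$\|\hat{\mathbf T}-\mathbf T\|\le\varepsilon\qquad\text{and}\qquad\mathsf{TV}(q,\hat q)\le\varepsilon.$$

The algorithm rests on one property of triangular maps: when tested against them, every polynomial vector field acts like a gradient. Below, $1_j$ is the $j$-th unit multi-index.

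**Lemma 1.** *Let $\mathbf v$ be a polynomial vector field with $v_j=\sum_\alpha v_{j,\alpha}h_\alpha$, and put*

$$g_{\mathbf v}=\sum_{j}\ \sum_{\alpha:\ \alpha_i=0\text{ for }i>j}\frac{v_{j,\alpha}}{\sqrt{\alpha_j+1}}\,h_{\alpha+1_j}.$$

*Then $\mathbb Eg_{\mathbf v}(\mathbf z)=0$ and $\|g_{\mathbf v}\|\le\|\mathbf v\|$. Moreover, $\mathbb E[\nabla g_{\mathbf v}\cdot\mathbf e]=\mathbb E[\mathbf v\cdot\mathbf e]$ for every square-integrable triangular map $\mathbf e$.*

To see how this is used, let $\mathbf U$ be an estimate of $\mathbf T$ and decode a sample as $\hat{\mathbf z}=\mathbf U^{-1}(\mathbf x)$. The error $\mathbf e=\hat{\mathbf z}-\mathbf z$ is unknown, but it is a triangular function of $\mathbf z$. Take a basis map $\boldsymbol\psi$ and set $\mathbf v=\mathbf U'^{\top}\boldsymbol\psi$. Up to terms quadratic in $\mathbf e$,

$$\mathbb E\,g_{\mathbf v}(\hat{\mathbf z})\approx\mathbb E[\nabla g_{\mathbf v}\cdot\mathbf e]=\mathbb E[\boldsymbol\psi\cdot\mathbf U'\mathbf e]\approx\langle\boldsymbol\psi,\mathbf T-\mathbf U\rangle.$$

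The left side can be estimated from data, and the right side is the error in one coefficient.

Let $H=\max\{d,B,\kappa,1/\varepsilon,H_0\}$, where $H_0$ is a constant depending on $D$. The algorithm maintains a triangular polynomial map $\mathbf U$, not necessarily increasing, and uses three routines.

- **Decode.** For $i=1,2,\dots$, obtain $\hat z_i$ by running bisection on $[-H,H]$ for the equation $U_i(\hat z_{<i},\cdot)=x_i$. The result lies in $[-H,H]$ whether or not it is a root.
- **Extend.** For $t=0,\dots,D$, fit the $\Phi(t)$-quantile of $x_j$ by a polynomial in $\hat z_{<j}$, where $\Phi$ is the standard normal distribution function (Koenker & Bassett, 1978). Interpolate in $t$ to obtain $U_j$.
- **Refine.** Let $\boldsymbol\psi$ range over the Hermite basis of triangular maps of degree at most $D$ on the coordinates fitted so far. Simultaneously add to each coefficient $\langle\boldsymbol\psi,\mathbf U\rangle$ the sample mean of $g_{\mathbf U'^\top\boldsymbol\psi}(\hat{\mathbf z})$.

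For $j=1,\dots,d$ we call Extend once and Refine twice, each time on fresh samples. At the end we project onto the SOS flows. Up to polynomial factors, Extend turns an error $\Delta$ into $\sqrt\Delta$, and Refine turns $\Delta$ into $\Delta^2$. The error therefore returns to its previous level after every coordinate.

## 5. Hardness of quadratic flows

A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

**Assumption 1 (Pseudorandom functions in $\mathsf{NC}^1$).** There is a keyed family of functions $F:\{0,1\}^n\to\{0,1\}^{2n}$ in which every output bit has a Boolean formula of size $\mathrm{poly}(n)$. No polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage.

This follows from the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers (Naor & Reingold, 2004). It also follows from lattice assumptions (Banerjee et al., 2012).

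A *sampler* for a distribution $\hat q$ is a program that produces a draw from $\hat q$ to $t$ bits, in time bounded by a fixed polynomial in $d$ and $t$. It may fail with probability $2^{-t}$, and it need not be a flow.

**Theorem 2.** *Under Assumption 1, there are dimensions $n\le d\le\mathrm{poly}(n)$ and a random additive flow $\mathbf T$ of degree two on $\mathbb R^d$, with all monomial coefficients in $[-2,2]$, such that the following hold for every polynomial-time learner.*

*(a) The coefficient of $z_{d-1}$ in $T_d$ is a uniformly random sign, and the learner guesses it with probability at most $1/2$ plus a negligible amount.*

*(b) For every constant $C$, the learner has negligible probability of returning a sampler for a distribution $\hat q$ with $\mathsf{TV}(q,\hat q)\le1-d^{-C}$.*

These flows have rational coefficients of polynomial bit length, so the next statement applies to maximum likelihood within the correct model.

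**Corollary 1.** *Suppose Assumption 1 holds. Fix a constant $C$, a polynomial $N=N(d)\ge d$, and an encoding of densities by samplers. Given $N$ samples from the flow of Theorem 2, a polynomial-time algorithm has negligible probability of returning a density $\hat q$, encoded in fewer than $N/2$ bits, such that*

$$\frac1N\sum_{i}\log\hat q(\mathbf x_i)\ \ge\ \frac1N\sum_i\log q(\mathbf x_i)-C\log d.$$

Both results come from an unconditional statement about what quadratic flows can represent. A *branching program of size $m$* is an upper triangular $m\times m$ matrix $A(\mathbf u)$ of affine functions of $\mathbf u\in\mathbb R^\nu$. The entry $A_{ij}$ is the weight of an edge from vertex $i$ to vertex $j+1$. The program computes the sum $f(\mathbf u)$, over paths from $1$ to $m+1$, of the product of the edge weights. Every arithmetic formula with at most $m$ leaves is computed by such a program (Valiant, 1979).

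**Theorem 3.** *Given integers $\nu,m,b,n\ge2$, there are $d_0,\ell\le\mathrm{poly}(\nu,m,b,n)$ and a polynomial bijection $\Pi$ of $\mathbb R^{d_0}\times\mathbb R^{\ell+1}$, computable in polynomial time together with its inverse, with the following property. Let $f$ be computed by any branching program of size $m$ with coefficients bounded by $2^b$. Then some additive flow $\mathbf T$ of degree two, with coefficients in $[-2,2]$, satisfies*

$$\Pi\big(\mathbf T(\mathbf z^\circ,\boldsymbol\zeta)\big)=\big(\mathbf x^\circ,\ \boldsymbol\zeta-f(\mathbf u)\,\mathbf a\big),\qquad \mathbf a=(2^{-\ell},\dots,\tfrac12,1). \tag{2}$$

*Here $\mathbf x^\circ$ consists of the first $d_0$ outputs of $\mathbf T$, and both $\mathbf z^\circ$ and $\mathbf x^\circ$ begin with $\mathbf u$. The law of $\mathbf x^\circ$ is within $2^{-n}$ of $\mathcal N(0,I)$ in total variation.*

The point is that $\Pi$ does not depend on the program. A sample from the flow is therefore, up to error $2^{-n}$, a noisy labelled example of $f$ together with independent noise. Placing one gate in each coordinate would not achieve this, because the samples would expose the gates one at a time.

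The construction has three parts. We write $f$ as a determinant and randomize the matrix on both sides, which hides its entries and preserves its determinant. We then use the fact that $\mathbf u$ is observed to lower the degree from three to two. Finally, the chain of Example 2 magnifies the determinant until it can be read.

**Remark 2.** For the flows of Theorem 2, $\mathbf T'-I$ is nilpotent with affine entries and bounded coefficients. The finite Neumann series gives $\kappa\le d^{O(d)}$. Under Assumption 1, the dependence on $\kappa$ in Theorem 1 therefore cannot be improved to $\mathrm{poly}(\log\kappa)$. By Example 2, degree two is the smallest degree at which additive flows can be hard.

## 6. Conclusion

We studied whether SOS flows of fixed degree, with polynomial conditioners and a known ordering, can be learned from their samples. They can be learned in polynomial time when their coefficients and condition number are polynomially bounded. Without the bound on conditioning, quadratic flows already encode pseudorandom functions. We have not determined the optimal dependence on $\kappa$. Our lower bound does not apply to Wasserstein distance, and our algorithm does not cover stacks whose blocks use different orderings.

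---

# Supplementary Material

## A. Proof of Proposition 1

Fix $j$ and write $c_j=\theta\cdot\phi$, where $\phi$ lists the $p\le(d+1)^D$ monomials in $x_{<j}$. Let

$$\Sigma=B^{-2}I+\sum_{i\le N}\phi_i\phi_i^\top,\qquad \hat\theta=\Sigma^{-1}\sum_{i\le N}\phi_ix_{i,j}.$$

For a new point, put $w=\phi^\top\Sigma^{-1}\phi$ and $r_j=(\hat\theta-\theta)\cdot\phi$. Given all the features, $r_j$ has variance at most $w$. Its squared mean is $B^{-4}(\phi^\top\Sigma^{-1}\theta)^2\le w$. Hence

$$\mathbb E\min(1,r_j^2)\le\mathbb E\min(1,2w)\le3\,\mathbb E\frac{w}{1+w}=3\,\mathbb E\,\phi^\top(\Sigma+\phi\phi^\top)^{-1}\phi\le\frac{3p}{N+1},$$

where the last step uses exchangeability of the $N+1$ points. Coupling one coordinate at a time gives $\mathbb E\,\mathsf{TV}(q,\hat q)\le\sum_j\mathbb E\min(1,|r_j|)$. Cauchy–Schwarz completes the proof. ∎

## B. Proofs for Section 4

**Proof of Lemma 1.** The indices $\alpha+1_j$ in the sum are nonzero. They are also distinct, since $j$ is their last nonzero position. This gives the mean and the norm.

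Now pair $\partial_ih_{\alpha+1_j}$ with $e_i$, which depends only on $z_{\le i}$.

- If $i>j$, the derivative vanishes.
- If $i<j$, it is a multiple of a Hermite polynomial of positive degree in $z_j$, so it is orthogonal to $e_i$.
- If $i=j$, it equals $\sqrt{\alpha_j+1}\,h_\alpha$.

Finally, the terms of $v_j$ omitted from the sum involve a later variable, so they are orthogonal to $e_j$. ∎

**Conventions.** Exponents written $O(1)$ depend only on $D$. Let $Q=[-H,H]^d$ and $Q^\circ=[-H+1,H-1]^d$. There are at most $(d+1)^{2D}$ Hermite polynomials of degree at most $2D$. We can therefore fix $\Lambda=H^{O(1)}$ so that every polynomial map $\mathbf P$ of that degree, together with its first two derivatives, is bounded on $Q$ by $\Lambda\|\mathbf P\|/H$. In particular, $\mathbf T'$ and $\mathbf T''$ are bounded by $\Lambda$ on $Q$.

We consider errors $\Delta\in[H^{-b},1]$, where the constant $b$ is chosen at the end. The exponents $O(1)$ do not depend on $b$, and $H_0$ is chosen after $b$. By the Gaussian tail bound, the event $\mathbf z\notin Q^\circ$ contributes at most $e^{-H}\le\Delta^2$ to the expectation of any quantity bounded by $H^{O(1)}(1+|\mathbf z|)^{O(1)}$. We use this without further comment.

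The lemmas below also apply to the first $j$ coordinates. Indeed, the inverse of a leading block of $\mathbf T'$ is the leading block of its inverse, so its norm is at most $K$.

**Lemma 2 (Decode).** *Let $\mathbf U$ be triangular of degree at most $D$, with $\|\mathbf U-\mathbf T\|\le\Delta$. Let $\hat{\mathbf z}$ be the decoding of $\mathbf x=\mathbf T(\mathbf z)$, and put $\mathbf e=\hat{\mathbf z}-\mathbf z$. Call $\mathbf z$ good if $\mathbf z\in Q^\circ$ and $10\Lambda^3K(\mathbf z)^3\Delta\le1$. For good $\mathbf z$,*

$$\mathbf U(\hat{\mathbf z})=\mathbf x\qquad\text{and}\qquad|\mathbf e|\le2K(\mathbf z)\Lambda\Delta.$$

*Both $\mathbb P(\mathbf z\text{ is not good})$ and $\mathbb E|\mathbf e|^2$ are at most $H^{O(1)}\Delta^2$.*

*Proof.* Fix a good $\mathbf z$ and put $K=K(\mathbf z)$ and $\delta=\Lambda\Delta$. Then $|\mathbf U-\mathbf T|\le\delta$ on $Q$. Suppose inductively that the first $j-1$ equations hold and that $|e_{<j}|\le2K\delta$. For $|t|\le H$,

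$$|U_j(\hat z_{<j},t)-T_j(z_{<j},t)|\le\delta+2\Lambda K\delta\le3\Lambda K\delta.$$

The number $1/\partial_jT_j(\mathbf z)$ is an entry of $\mathbf T'(\mathbf z)^{-1}$, so $\partial_jT_j(\mathbf z)\ge1/K$. Put $r=8\Lambda K^2\delta\le1/(\Lambda K)$. By Taylor's theorem,

$$T_j(z_{<j},z_j+r)-x_j\ge r/K-\Lambda r^2/2\ge4\Lambda K\delta.$$

Since $T_j$ is increasing, $U_j(\hat z_{<j},t)>x_j$ on $[z_j+r,H]$. Likewise, $U_j(\hat z_{<j},t)<x_j$ on $[-H,z_j-r]$. Bisection therefore converges to a root with $|e_j|\le r$, and so

$$|e_{\le j}|\le10\Lambda K^2\delta\le1/(\Lambda K).$$

We now improve this bound using all $j$ equations at once. They give $|T_{\le j}(\hat z_{\le j})-T_{\le j}(z_{\le j})|\le\delta$. Expanding at $\mathbf z$ and inverting the Jacobian,

$$|e_{\le j}|\le K\big(\delta+\tfrac12\Lambda|e_{\le j}|^2\big)\le K\delta+\tfrac12|e_{\le j}|.$$

This closes the induction.

By Markov's inequality, $10\Lambda^3K^3\Delta>1$ has probability at most $100\Lambda^6\kappa^6\Delta^2$. The bound on $\mathbb E|\mathbf e|^2$ follows because $\mathbb EK^2\le\kappa^2$ and $|\mathbf e|^2\le4dH^2$ on $Q$. ∎

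**Lemma 3 (Refine).** *If $\|\mathbf U-\mathbf T\|\le\Delta$, then Refine, run on $\mathrm{poly}(H,1/\Delta)$ samples, returns $\mathbf U^+$ with $\|\mathbf U^+-\mathbf T\|\le H^{O(1)}\Delta^2$ with probability at least $1-H^{-3}$.*

*Proof.* Fix a basis map $\boldsymbol\psi$ and let $g=g_{\mathbf U'^\top\boldsymbol\psi}$. It has degree at most $2D$ and norm at most $H^{O(1)}$. Define the remainders

$$R_1=g(\hat{\mathbf z})-g(\mathbf z)-\nabla g(\mathbf z)\cdot\mathbf e,\qquad R_2=\boldsymbol\psi(\mathbf z)\cdot\big(\mathbf T(\mathbf z)-\mathbf U(\mathbf z)-\mathbf U'(\mathbf z)\mathbf e\big).$$

For good $\mathbf z$ we have $\mathbf T(\mathbf z)=\mathbf U(\mathbf z+\mathbf e)$, so both remainders are at most $H^{O(1)}|\mathbf e|^2$ in absolute value. Elsewhere on $Q$ they are at most $H^{O(1)}$. Lemma 2 gives $\mathbb E|R_1|+\mathbb E|R_2|\le H^{O(1)}\Delta^2$.

The decoded value $\hat z_j$ depends only on $x_{\le j}$, whether or not $\mathbf z$ is good. Hence $\mathbf e$ is exactly triangular, and Lemma 1 yields

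$$\mathbb E\,g(\hat{\mathbf z})=\langle\boldsymbol\psi,\mathbf T-\mathbf U\rangle+\mathbb ER_1-\mathbb ER_2.$$

Since $\hat{\mathbf z}\in Q$, the variable $g(\hat{\mathbf z})$ is bounded by $H^{O(1)}$. There are $H^{O(1)}$ basis maps. By Hoeffding's inequality and a union bound, all the sample means are within $\Delta^2$ of their expectations with the stated probability. ∎

**Lemma 4 (Extend).** *If $\|U_{<j}-T_{<j}\|\le\Delta$, then Extend returns, in time $\mathrm{poly}(H,1/\Delta)$, a polynomial $U_j$ of degree at most $D$ with $\|U_j-T_j\|\le H^{O(1)}\sqrt\Delta$ with probability at least $1-H^{-3}$.*

*Proof.* Fix $t\in\{0,\dots,D\}$. Put $\tau=\Phi(t)$ and $P_t=T_j(\cdot,t)$, so that $\|P_t\|\le H^2$. For polynomials $P$ of degree at most $D$ and norm at most $H^2$, define

$$\mathcal R(P)=\mathbb E\,\ell_\tau\big(x_j-P(z_{<j})\big),\qquad\ell_\tau(w)=w(\tau-\mathbf 1_{w<0}).$$

Let $G$ be the conditional distribution function of $x_j$ given $z_{<j}$. Almost surely $T_j$ is strictly increasing in $z_j$, so $G(P_t)=\tau$ and

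$$\mathcal R(P)-\mathcal R(P_t)=\mathbb E\int_{P_t}^{P}\big(G(w)-\tau\big)\,dw.$$

The inner integral is nonnegative. On the cube, $T_j$ is $\Lambda$-Lipschitz. There, for $0\le w\le1$,

$$G(P_t+w)\ge\Phi(t+w/\Lambda),\qquad G(P_t-w)\le\Phi(t-w/\Lambda).$$

On the cube the inner integral is thus at least $H^{-O(1)}\min(1,|P-P_t|)^2$. Since $|P-P_t|\le H^{O(1)}$ there, we obtain

$$\|P-P_t\|^2\le H^{O(1)}\big(\mathcal R(P)-\mathcal R(P_t)\big)+\Delta^2. \tag{3}$$

Let $\hat{\mathcal R}$ be the same risk with $\hat z_{<j}$ in place of $z_{<j}$. The loss $\ell_\tau$ is 1-Lipschitz, so Lemma 2 gives $|\hat{\mathcal R}-\mathcal R|\le H^{O(1)}\Delta$ uniformly in $P$.

Each sample loss in $\hat{\mathcal R}$ is convex and $H^{O(1)}$-Lipschitz in $P$. After $N$ steps, averaged projected stochastic subgradient descent therefore has excess risk at most $H^{O(1)}/\sqrt N$ with probability at least $1-H^{-4}$ (Nemirovski et al., 2009). Choose $N$ to make this at most $\Delta$. By (3), the result is within $H^{O(1)}\sqrt\Delta$ of $P_t$.

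Lagrange interpolation at $t=0,\dots,D$ reproduces $T_j$ from the $P_t$ and multiplies errors by a constant. Orthogonal projection onto total degree at most $D$ does not increase the error. ∎

**Proof of Theorem 1.** By Lemmas 3 and 4, there is a constant $C=C(D)$ such that Extend changes the error bound for the whole map from $\Delta$ to $H^C\sqrt\Delta$, and Refine changes it to $H^C\Delta^2$. Take $b\ge7C$. Processing one coordinate then gives the successive bounds

$$H^{-b}\ \longrightarrow\ H^{C-b/2}\ \longrightarrow\ H^{3C-b}\ \longrightarrow\ H^{7C-2b}\le H^{-b}.$$

The induction starts from the empty map. After $d$ coordinates, $\|\mathbf U-\mathbf T\|\le\Delta:=H^{-b}$, except with probability $3dH^{-3}\le\varepsilon$.

*Projection.* Consider triangular maps $\mathbf P$ of degree at most $D$ such that

$$\|P_j(\cdot,0)\|\le H^2,\qquad \partial_jP_j=\mathbf h^\top G_j\mathbf h,\qquad G_j\succeq0,\qquad \operatorname{tr}G_j\le H.$$

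Here $\mathbf h$ lists the Hermite polynomials in $z_{\le j}$ of degree at most $(D-1)/2$. This convex set contains $\mathbf T$, for which $\operatorname{tr}G_j=\mathbb E\,\partial_jT_j=\mathbb E[z_jT_j]\le B$. Convex least squares over this set finds, in polynomial time, a map $\mathbf P$ with $\|\mathbf P-\mathbf U\|\le2\Delta$. Put $\hat{\mathbf T}=\mathbf P+\Delta\cdot\mathrm{id}$. This is a bijective SOS flow, and $\|\hat{\mathbf T}-\mathbf T\|\le H\Delta\le\varepsilon$.

*Total variation.* With probability at least $1-2H^{-6}$, we have $\mathbf z\in Q^\circ$ and $K(\mathbf z)\le H^2$. For $b$ large, Lemma 2 then gives $\hat{\mathbf T}^{-1}(\mathbf x)=\mathbf z+\mathbf e$ with $|\mathbf e|\le H^{O(1)}\Delta$. Since $\partial_jT_j(\mathbf z)\ge H^{-2}$ on this event,

$$\frac{\hat q(\mathbf x)}{q(\mathbf x)}=e^{-\mathbf z\cdot\mathbf e-|\mathbf e|^2/2}\prod_j\frac{\partial_jT_j(\mathbf z)}{\partial_j\hat T_j(\mathbf z+\mathbf e)}\ge1-H^{O(1)}\Delta.$$

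Hence $\mathsf{TV}(q,\hat q)=\mathbb E_q(1-\hat q/q)_+\le2H^{-6}+H^{O(1)-b}$, which is at most $\varepsilon$ for $b$ large.

*Precision.* We may round all quantities and stop bisection after $O(b\log H)$ bits. The decoder remains triangular. The identity $\mathbf U(\hat{\mathbf z})=\mathbf x$ then holds up to an error of at most $\Delta^2$, which the estimates above absorb. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 3

Let $\eta=2^{-h}$, where the integer $h$ is chosen in Step 3.

**Step 1: a determinant.** Let $J$ be the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere. For an upper triangular matrix $X$, the leading principal minors of $X-J$ satisfy

$$D_0=1,\qquad D_j=\sum_{i\le j}X_{ij}D_{i-1}.$$

Thus $\det(X-J)$ is the path sum of $X$. Define

$$\tilde A_{ij}=\eta^{3(j-i)}A_{ij}\quad(i\le j),\qquad L=\eta^3\tilde A(\mathbf u)-J,$$

with $\tilde A$ upper triangular. In $L$, the edge from $i$ to $j+1$ has been scaled by $\eta^{3(j+1-i)}$. Every path from $1$ to $m+1$ is therefore scaled by $\eta^{3m}$, and $\det L=\eta^{3m}f(\mathbf u)$.

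**Step 2: randomization.** Introduce latent variables $r_{ij}$ for $1\le i<j\le m$, and $t_1,\dots,t_{m-1}$. Let $R$ be the unit upper triangular matrix with entries $\eta r_{ij}$ above the diagonal. Let $\tilde R$ be the identity matrix with its last column replaced by $(\eta t_1,\dots,\eta t_{m-1},1)^\top$. Then

$$RL\tilde R=-\eta Y-J$$

for an upper triangular matrix $Y$, and

$$\det(-\eta Y-J)=\eta^{3m}f(\mathbf u). \tag{4}$$

With $t_0=0$, the entries of $Y$ are

$$Y_{ij}=r_{i,j+1}-\eta^2(R\tilde A)_{ij}\qquad(i\le j<m),$$

$$Y_{im}=t_{i-1}+\eta\sum_{k=i}^{m-1}r_{i,k+1}t_k-\eta^2\Big[(R\tilde A)_{im}+\eta\sum_{k=i}^{m-1}(R\tilde A)_{ik}t_k\Big].$$

Order the positions $\alpha=(i,j)$ with $i\le j$ by increasing column, and from bottom to top within each column. The last position is $*=(1,m)$. Set $\rho_{(i,j)}=r_{i,j+1}$ for $j<m$, and $\rho_{(i,m)}=t_{i-1}$. Each position other than $*$ now has its own latent variable, while $\rho_*=0$.

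The entry $(R\tilde A)_{ij}$ is affine in $\mathbf u$, and it is affine in the variables $r_{ik}$ with $k\le j$. The formulas above therefore have the form

$$Y_\alpha=\rho_\alpha+\eta\,p_\alpha+\eta^2\sum_{l=1}^\nu u_l\,p_{\alpha,l}. \tag{5}$$

Here $p_\alpha$ and $p_{\alpha,l}$ are polynomials of degree at most two in the variables $\rho_{\alpha'}$ with $\alpha'$ before $\alpha$. Their coefficients are at most $2^b\mathrm{poly}(m)$, uniformly in $\eta\le1$.

**Step 3: lowering the degree.** Introduce further latent variables $\omega_{\alpha,l}$ and define

$$w_{\alpha,l}=\omega_{\alpha,l}+\eta\,p_{\alpha,l},\qquad v_\alpha=\rho_\alpha+\eta\,p_\alpha-\eta\sum_lu_l\,\omega_{\alpha,l}.$$

These are quadratic in the latent variables. By (5),

$$Y_\alpha=v_\alpha+\eta\sum_lu_l\,w_{\alpha,l}. \tag{6}$$

Let $\mathbf z^\circ$ list $\mathbf u$ first. Then, for each $\alpha$ in order, it lists the variables $\omega_{\alpha,l}$ followed by $\rho_\alpha$, omitting $\rho_*$. Let $\mathbf x^\circ$ list $\mathbf u$, the $w_{\alpha,l}$ and the $v_\alpha$ in the same way, omitting $v_*$. Call their common dimension $d_0$.

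Then $\mathbf x^\circ=\mathbf z^\circ+\eta\,\mathbf Q(\mathbf z^\circ)$, where $Q_j$ is quadratic and depends only on earlier variables. This map preserves volume, and $\mathbb E[z^\circ_jQ_j]=0$. Consequently,

$$\mathsf{KL}\big(\mathrm{law}(\mathbf x^\circ)\,\|\,\mathcal N(0,I)\big)=\tfrac12\mathbb E\big(|\mathbf x^\circ|^2-|\mathbf z^\circ|^2\big)=\tfrac12\eta^2\,\mathbb E|\mathbf Q|^2\le\eta^24^b\,\mathrm{poly}(\nu,m).$$

Choose $h=n+b+O(\log(\nu m))$. By Pinsker's inequality, the total variation distance is then at most $2^{-n}$. The same choice makes all coefficients of $\eta\mathbf Q$ and of $v_*$ at most one in absolute value.

**Step 4: reading the determinant.** By (6), every entry of $Y$ other than $Y_*$ is a polynomial in $\mathbf x^\circ$ that does not depend on the program. The cofactor of position $*$ in (4) equals one. Hence (4) reads

$$-\eta Y_*+E(\mathbf x^\circ)=\eta^{3m}f(\mathbf u),$$

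where $E$ is the determinant with that entry set to zero. Put $\ell=h(3m-1)$ and $\Psi=E/\eta-\eta\sum_lu_lw_{*,l}$. Using (6) at $*$ gives

$$v_*=\Psi(\mathbf x^\circ)-2^{-\ell}f(\mathbf u). \tag{7}$$

The polynomial $\Psi$ has degree at most $2m$, can be evaluated in polynomial time, and does not depend on the program.

Complete the flow with latent variables $\zeta_0,\dots,\zeta_\ell$ and outputs

$$c_0=\zeta_0+v_*,\qquad c_i=\zeta_i-2\zeta_{i-1}\quad(1\le i\le\ell).$$

The resulting map $\mathbf T$ is additive and quadratic, with coefficients in $[-2,2]$. Define $\Pi(\mathbf x^\circ,\mathbf c)=(\mathbf x^\circ,\mathbf y)$ by

$$y_i=\sum_{k\le i}2^{i-k}c_k-2^i\Psi(\mathbf x^\circ).$$

Its inverse is given by $c_0=y_0+\Psi(\mathbf x^\circ)$ and $c_i=y_i-2y_{i-1}$. On the output of $\mathbf T$, the sum telescopes to $\zeta_i+2^iv_*$. By (7), $y_i=\zeta_i-2^{i-\ell}f(\mathbf u)$, which is (2). ∎

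### C.2. Proof of Theorem 2

Read the $2n$ output bits of $F$ as a point of the grid $2^{-n}\mathbb Z\cap[0,2^n)$. Let $S=\mathrm{poly}(n)$ bound the size of the formula for each bit.

**Step 1: a polynomial version of $F$.** Let $\theta=1/(6n)$ and $k=900n^5$. Consider the polynomial

$$\sigma(t)=\sum_{i>k/2}\binom ki\Big(\frac12+\frac t{4n}\Big)^i\Big(\frac12-\frac t{4n}\Big)^{k-i}.$$

On $[-2n,2n]$ it is a binomial tail probability, so it takes values in $[0,1]$. By Hoeffding's inequality, it is within $2^{-3n}$ of $\mathbf 1_{t>0}$ when $\theta\le|t|\le2n$. For $\mathbf v\in\mathbb R^n$, put

$$\beta(\mathbf v)=\prod_{i=1}^n\big(\sigma(v_i-2\theta)+\sigma(-v_i-2\theta)\big).$$

On $[-n,n]^n$ this polynomial has three properties:

- $0\le\beta\le2$ everywhere;
- $\beta\le4\cdot2^{-3n}$ if some $|v_i|\le\theta$;
- $\beta\ge1/2$ if all $|v_i|\ge3\theta$.

Call $\mathbf v$ *clear* if $3\theta\le|v_i|\le n$ for all $i$. For large $n$, a standard Gaussian vector is clear with probability at least $1/2$.

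Write the formulas for $F$ with AND and NOT gates. Replace AND by multiplication, NOT by $t\mapsto1-t$, and the $i$-th input by $\sigma(v_i)$. Combining the output bits with their binary weights gives a polynomial $\tilde F$ with values in $[0,2^n]$ on the cube. If all $|v_i|\ge\theta$, the errors at the leaves add up to

$$|\tilde F(\mathbf v)-F(\operatorname{sgn}\mathbf v)|\le2^nS\,2^{-3n},$$

where $\operatorname{sgn}\mathbf v\in\{0,1\}^n$ is the sign pattern.

Now let $\mathbf u=(\mathbf u^1,\dots,\mathbf u^n)\in\mathbb R^{n^2}$ and define

$$f(\mathbf u)=\sum_{i=1}^n\beta(\mathbf u^i)\tilde F(\mathbf u^i),\qquad\lambda(\mathbf u)=\sum_{i=1}^n\beta(\mathbf u^i)F(\operatorname{sgn}\mathbf u^i).$$

For large $n$, the bounds above give $|f-\lambda|\le2^{-n}$ on $[-n,n]^{n^2}$. The polynomial $f$ has an arithmetic formula whose size and constants' bit lengths are bounded by a polynomial independent of the key. The value $\lambda(\mathbf u)$ can be computed with $n$ queries to $F$. With probability at least $1-2^{-n}$, some block $\mathbf u^i$ is clear.

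**Step 2: the flow and its simulation.** Choose a random key and a uniform sign $s$. Apply Theorem 3 to $f$, with parameters independent of the key, and append the coordinate

$$x_d=z_d+s\,\mathbf a\cdot\boldsymbol\zeta.$$

The coefficient of $z_{d-1}=\zeta_\ell$ in $T_d$ is $s$, as required.

Given $s$ and an oracle for $F$, we simulate a sample as follows. Draw independent standard Gaussians $\boldsymbol\xi\in\mathbb R^{d_0}$, $\boldsymbol\zeta$ and $z_d$. Let $\mathbf u$ be the first $n^2$ coordinates of $\boldsymbol\xi$, and output

$$\Big(\Pi^{-1}\big(\boldsymbol\xi,\ \boldsymbol\zeta-\lambda(\mathbf u)\mathbf a\big),\ z_d+s\,\mathbf a\cdot\boldsymbol\zeta\Big). \tag{8}$$

For every key, this is within $O(2^{-n})$ of a true sample in total variation. Replacing $\mathbf x^\circ$ by $\boldsymbol\xi$ costs $2^{-n}$ by Theorem 3. Replacing $f$ by $\lambda$ amounts to shifting the Gaussian vector $(\boldsymbol\zeta,z_d)$ by $O(|f-\lambda|)$. This costs $O(2^{-n})$, including the event that $\mathbf u$ leaves the cube.

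The simulation uses only signs and efficiently computable polynomials of polynomial degree. Each output coordinate has density at most one, so it is rarely close to a rounding boundary. Any polynomial number of bits of (8) can thus be produced in polynomial time with negligible error.

It remains to analyze the learner when $F$ is a uniformly random function.

**Step 3: part (a).** The queries are polynomially many independent uniform strings, so they are distinct except with negligible probability. We may therefore treat the answers as independent uniform grid points.

Consider one sample and write $\boldsymbol\zeta=\gamma\mathbf a+\boldsymbol\zeta^\perp$ with $\boldsymbol\zeta^\perp\perp\mathbf a$. Condition on a value of $\boldsymbol\xi$ with a clear block, on $\boldsymbol\zeta^\perp$, and on the answers for the other blocks. The rest of the sample is a fixed function, independent of $s$, of the pair

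$$\big(\gamma-\beta W,\ \ x_d=z_d+s|\mathbf a|^2\gamma\big).$$

Here $\beta\in[1/2,2]$, $W$ is uniform on the grid, and $1\le|\mathbf a|^2\le4/3$.

The law of $x_d$ does not depend on $s$. Given $x_d$, the variable $\gamma$ is Gaussian with mean $s\,x_d/(1+|\mathbf a|^2)$ and variance $v=1/(|\mathbf a|^2+|\mathbf a|^4)\ge1/4$. The two conditional laws of $\gamma-\beta W$ are therefore translates of $\mathcal N(0,v)-\beta W$, at a distance $\mu\le|x_d|$ from each other.

Write $\mu=\beta2^{-n}i+\mu'$, with $i$ an integer and $0\le\mu'<\beta2^{-n}$. Shifting $W$ by $i$ grid points costs at most $i\,2^{-2n}$ in total variation. Shifting the Gaussian by $\mu'$ costs $O(2^{-n})$. The total is $O((1+|x_d|)2^{-n})$.

With a random function, the learner thus guesses $s$ with negligible advantage. A non-negligible advantage on true samples would give an efficient test that distinguishes $F$ from a random function, contradicting Assumption 1.

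**Step 4: part (b).** Run the learner on simulated samples and draw one point $\mathbf x$ from the sampler it returns. Compute $(\mathbf x^\circ,\mathbf y)=\Pi(x_{<d})$ and read $\mathbf u$ from $\mathbf x^\circ$. Accept if all of the following hold:

1. The strings $\operatorname{sgn}\mathbf u^i$ are distinct, and none was queried during the simulation.
2. Some block has $\beta(\mathbf u^i)\ge1/2$.
3. $|y_\ell+\lambda(\mathbf u)|\le n$.

Suppose that $F$ is uniformly random and that conditions 1 and 2 hold. The answer for the block in condition 2 is then uniform and independent of everything else. So condition 3 has probability $O(n2^{-n})$.

Suppose instead that $F$ is the keyed function. For a fresh point from $q$, the vector $\mathbf u$ is standard Gaussian and

$$y_\ell+\lambda(\mathbf u)=\zeta_\ell+\lambda(\mathbf u)-f(\mathbf u).$$

For every fixed training set, such a point passes except with negligible probability. This remains true after any perturbation of size $2^{-t}$, for a sufficiently large polynomial $t$. If $\mathsf{TV}(q,\hat q)\le1-d^{-C}$, a point from the sampler therefore passes with probability at least $d^{-C}$ minus a negligible amount.

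A learner that succeeds with non-negligible probability would thus distinguish the two cases, contradicting Assumption 1. ∎

### C.3. Proof of Corollary 1

For a fixed density $\hat q$, let $\mathsf A=\int\sqrt{q\hat q}$. Apply Markov's inequality to $\prod_i\sqrt{\hat q(\mathbf x_i)/q(\mathbf x_i)}$. It shows that $\hat q$ meets the likelihood bound with probability at most $(d^{C/2}\mathsf A)^N$.

There are at most $2^{N/2+1}$ encodings. So, except with probability $2^{1-N/2}$, every encoded density that meets the bound has $\mathsf A>d^{-C/2}/2$. By Cauchy–Schwarz,

$$\mathsf A^2\le\int\min(q,\hat q)\int\max(q,\hat q)\le2\big(1-\mathsf{TV}(q,\hat q)\big).$$

Any such density therefore satisfies $\mathsf{TV}(q,\hat q)\le1-d^{-C}/8$. By Theorem 2(b), it is returned with only negligible probability. ∎
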